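# A Short Proof of Finite Termination for the Complementarity Active-Set Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the finite termination theorem of Júdice, Sherali, Ribeiro and Faustino for their complementarity active-set algorithm, which applies to mathematical programs with linear equilibrium constraints. The hypotheses are theirs: the method meets no degeneracy, spends finitely many consecutive iterations on each equality-constrained subproblem, and each subproblem has finitely many stationary values. The algorithm then finds a strongly stationary point or correctly reports infeasibility or unboundedness. One vector formula supplies the multipliers, and termination follows from a stationary iterate of least objective value.

**Keywords** Complementarity · Equilibrium constraints · Active-set algorithm · Strong stationarity · Finite termination

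## 1 Introduction

In a mathematical program with equilibrium constraints (MPEC), certain pairs of nonnegative variables are required to have zero product. Such programs arise from bilevel optimization and from equilibrium models, and accounts of their theory and algorithms are given in [1–3]. This paper concerns the linearly constrained problem

$$
\text{(MPEC)}\qquad \min\ f(x)\quad \text{s.t.}\quad Gx=h,\quad x=(w,z,y)\ge 0,\quad z^Tw=0, \tag{1}
$$

where $w,z\in\mathbb R^n$, $y\in\mathbb R^m$, and $f$ is continuously differentiable on an open set containing the feasible set. The system $Gx=h$ collects the equations $Ew=q+Mz+Ny$ and $Ay=b$ of [4].

Júdice, Sherali, Ribeiro and Faustino [4] proposed the complementarity active-set algorithm (CASET) for (1), which is related to a method of Scholtes [5]. Their main result [4, Theorem 3.3] is its finite termination, under nondegeneracy and two finiteness assumptions on the subproblems. Finite termination results for other active-set methods are due to Fukushima and Tseng [6], for quadratic objectives, and to Nurkanović and Leyffer [7], whose method solves linear programs with complementarity constraints. For CASET itself, we know of no proof other than that of [4].

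That proof is spread over three theorems. The first constructs multipliers index by index, according to signs, and checks that the cases are compatible. The second produces a descent direction. The third shows that each active set recurs only finitely often. Our purpose is to prove the same result, under the same hypotheses, by one brief argument. The casewise construction is replaced by the single formula $\nu=\lambda+\rho\nabla(z^Tw)$, and the recurrence argument by the choice of one iterate.

The contribution is this shorter route, and its ingredients have known origins. The use of one large multiplier for the complementarity constraints comes from Anitescu [8] and from Fletcher, Leyffer, Ralph and Scholtes [9]. Strict descent through finitely many values is the principle of the classical active-set theorem [10]. The descent direction is the usual one, also used in [4]. No result of these works is invoked in the proof.

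Section 2 states the algorithm and its hypotheses. Section 3 contains the proof and some particular cases. The role of the hypotheses is examined in Sect. 4.

## 2 Complementarity Active-Set Algorithm

Following [4], a feasible point $x$ is *strongly stationary* if it is a KKT point of (1) with complementarity written as $z_iw_i=0$, $i=1,\dots,n$. This means that there are $\pi,\nu,\psi$ with

$$
\nabla f(x)=G^T\pi+\nu+\sum_{i=1}^n\psi_i\nabla(z_iw_i),\qquad \nu\ge0,\qquad \nu^Tx=0. \tag{2}
$$

A *working set* at $x$ is a set $L$ of indices of zero components of $x$ that contains at least one index of each pair $(w_i,z_i)$. An index $j\in L$ is *releasable* if $L\setminus\{j\}$ is again a working set. Thus an index of $L$ fails to be releasable exactly when it belongs to a pair whose other index lies outside $L$.

Each working set defines an equality problem

$$
\text{EP}(L)\qquad \min\ f(x)\quad\text{s.t.}\quad Gx=h,\quad x_j=0\ \ (j\in L).
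$$

An iterate $x$ with working set $L$ is a *KKT iterate* if it is a KKT point of $\text{EP}(L)$, that is, if there are $\pi,\lambda$ with

$$
\nabla f(x)=G^T\pi+\lambda,\qquad \lambda_j=0\ \ (j\notin L). \tag{3}
$$

In this notation the method of [4] reads as follows.

**Algorithm CASET**

**Step 0.** If (1) has no feasible point, stop and report infeasibility. Otherwise, take a feasible $x$ and a working set $L$ at $x$.

**Step 1.** *Optimality test.* If $x$ is not a KKT iterate, go to Step 2. Otherwise, let $\lambda$ be given by (3).

- (1.1) If $\lambda_j\ge0$ for all releasable $j$, stop and return $x$.
- (1.2) Otherwise, select a releasable $j$ with the most negative $\lambda_j$, and a direction $d$ with
$$
\nabla f(x)^Td<0,\qquad Gd=0,\qquad d_j>0,\qquad d_i=0\ \ (i\in L\setminus\{j\}). \tag{4}
$$
Delete $j$ from $L$ and go to Step 3.

**Step 2.** *Search direction.* Select $d$ with $\nabla f(x)^Td<0$, $Gd=0$ and $d_i=0$ for $i\in L$.

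**Step 3.** *Stepsize.* Let $\alpha_{\max}=\sup\{\alpha\ge0: x+\alpha d\ge0\}$. If $\alpha_{\max}=0$, put $\alpha=0$. Otherwise, a line search either gives a finite $\alpha\in(0,\alpha_{\max}]$ with $f(x+\alpha d)<f(x)$, or finds that $\alpha_{\max}=+\infty$ and $f$ is unbounded below on the ray. In the latter case, stop and report unboundedness.

**Step 4.** *Update.* Replace $x$ by $x+\alpha d$. If $\alpha=\alpha_{\max}$, add to $L$ a blocking index, that is, an $i$ with $d_i<0$ and $x_i=0$. Go to Step 1.

As in [4], Step 0 is carried out by a separate finite procedure, such as enumeration. The case $\alpha_{\max}=0$, which can follow a tie between blocking indices, is left implicit in [4].

The hypotheses are the following.

- **(A1)** *Nondegeneracy.* For each working set $L$ that occurs, the rows of $G$ and the unit rows $e_j^T$, $j\in L$, are linearly independent. At each KKT iterate, $x_j>0$ for all $j\notin L$.
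- **(A2)** *Finite determination.* The algorithm does not perform infinitely many consecutive iterations of Step 2 on one problem $\text{EP}(L)$.
- **(A3)** *Finitely many values.* For each $L$, the KKT iterates with working set $L$ have finitely many objective values.

Condition (A1) consists of the standing nondegeneracy assumption of [4] and the positivity hypothesis of [4, Theorem 3.1], both of which are used in the proof of [4, Theorem 3.3]. Conditions (A2) and (A3) are the two assumptions listed in the latter theorem. Here (A2) is stated in the sense in which it is used there (see Sect. 4), and (A3) is required only of the points actually visited.

## 3 Convergence of the Complementarity Active-Set Algorithm

We now prove the main theorem of [4].

**Theorem 3.1** *Under* (A1)–(A3), *the algorithm* CASET *is well defined and stops after finitely many iterations. It either returns a strongly stationary point of* (1) *or correctly reports that* (1) *is infeasible or unbounded.*

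*Proof* Each point $x+\alpha d$ allowed in Step 3 is nonnegative, satisfies the equations, and vanishes on the current $L$, which meets every pair. Hence all these points are feasible, and a report of unboundedness is correct. A report of infeasibility is correct by Step 0.

*Stopping.* Suppose that the algorithm stops in Step 1.1, and let $\hat x=\nabla(z^Tw)=(z,w,0)\ge0$. If $\lambda_j<0$, then $j\in L$ is not releasable, so its partner lies outside $L$, and $\hat x_j>0$ by (A1). Therefore

$$
\nu=\lambda+\rho\hat x\ \ge\ 0\qquad\text{for large }\rho .
$$

Also $\nu^Tx=\lambda^Tx+2\rho z^Tw=0$. Thus (3) is (2) with $\psi_i=-\rho$ for all $i$, and $x$ is strongly stationary.

*Descent.* In Step 2, the failure of (3) means that $-\nabla f(x)$ has a nonzero projection on $\{d: Gd=0,\ d_i=0\ (i\in L)\}$, and this projection is a valid direction. In Step 1.2, linear independence gives $d$ with $Gd=0$, $d_j=1$ and $d_i=0$ for $i\in L\setminus\{j\}$. It satisfies (4), since $\nabla f(x)^Td=\lambda_j<0$ by (3). Moreover, any $d$ satisfying (4) is nonnegative wherever $x$ vanishes, by (A1), so $\alpha_{\max}>0$. Hence $f$ never increases, and it strictly decreases on leaving a KKT iterate.

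*Finiteness.* Suppose that the algorithm never stops. There are finitely many sets $L$, so by (A3) some KKT iterate, if there is any, has the least objective value among them. All later iterates have smaller values, so none is a KKT iterate. In either case, only Step 2 is used from some point on. From then on $L$ can only grow, so it becomes constant. This contradicts (A2). □

In some cases (A3) holds automatically. The first and third cases below form [4, Theorem 3.4], and the second parallels the quadratic case of [6].

**Theorem 3.2** *Assume* (A1) *and* (A2). *The conclusion of Theorem* 3.1 *holds if $f$ is convex, if $f$ is quadratic, or if every KKT iterate has the least objective value among the KKT points of its equality problem.*

*Proof* Let $x$ and $x'$ be KKT iterates with the same working set, and put $d=x'-x$. By (3), $\nabla f(x)^Td=\nabla f(x')^Td=0$. If $f$ is convex, this gives $f(x')\ge f(x)$ and $f(x)\ge f(x')$. If $f$ is quadratic, then

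$$
f(x')-f(x)=\tfrac12\big(\nabla f(x)+\nabla f(x')\big)^Td=0 .
$$

In the third case $f(x)=f(x')$ by assumption. So (A3) holds in all three cases. □

## 4 Hypotheses and Degenerate Cases

The proof used neither second derivatives nor the choice of the most negative multiplier. Any releasable index with $\lambda_j<0$ may be selected in Step 1.2.

The independence condition in (A1) need only be checked at Step 0, by a standard observation [11]. Deleting an index preserves independence. Adding a blocking index $i$ also preserves it, because $d$ is orthogonal to all the current rows while $e_i^Td<0$.

The positivity condition in (A1) cannot be dropped, as is already shown in [4, Sect. 4]. A smaller example, with $n=m=1$, is

$$
\min\ -z\quad\text{s.t.}\quad z+y=1,\quad (w,z,y)\ge0,\quad zw=0 .
$$

Start at $(0,0,1)$ with $L$ containing only the index of $z$. The independence condition and (3) hold, and no index is releasable, so the algorithm stops. However, (2) would force $\pi=0$ and $\nu_z=-1$, so the point is not strongly stationary.

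Finally, the finite determination assumption is worded in [4] for subproblems that have a KKT point, while the proof there takes the work on every subproblem to be finite. The latter reading, which is (A2), is needed. Consider

$$
\min\ e^{-y}\quad\text{s.t.}\quad w=1,\quad (w,z,y)\ge0,\quad zw=0,
$$

started at $(1,0,1)$ with $L$ containing only the index of $z$. Here $\text{EP}(L)$ has no KKT point, and (A1) and (A3) hold. The problem is feasible and bounded below and has no strongly stationary point, so none of the three outcomes is possible.

Condition (A2) enters our proof only in its last sentence. Under (A1) and (A3) alone, the argument therefore shows that an infinite run must end in an unbroken sequence of Step 2 iterations on a single equality problem.
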